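# How Much the Joint Concordance Index Adds to Accuracy for Calibrated Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The joint concordance index for competing risks is known not to be a function of accuracy and event-specific concordance. We determine how far it can differ from accuracy when a model predicts the event type of highest risk and is calibrated, both in its top label and in the mean. Accuracy on comparable pairs then exceeds the index by at most an explicit function of the incidences. Up to normalization, this function is the value of the Cayley–Moser stopping problem. For $K$ equally frequent event types with total probability $P$, the bound is $\mu_K/(K-P/2)$, where $\mu_1=1/2$ and $\mu_{K+1}=(1+\mu_K^2)/2$. It cannot be improved when $P$ is below an explicit threshold.

We then characterize how the normalized index of the true model can depend on the subset of covariates used, in the limit where each event type is rare and the number of types is unrestricted. Finally, with two rare event types, we construct a population in which all nonempty subsets have exactly the same index, although one event-specific risk factor raises accuracy from about $1/2$ to about $2/3$. No ranking based only on these index values can find such a factor in every population.

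## I. Introduction

### A. Motivation

Ahuja and van der Schaar [1] extended the competing risks concordance index [2] to a joint concordance index. A pair of subjects counts as a success when the model names the first subject's event type and also ranks that subject above the second for that type. They proved that this index is not a function of accuracy and the event-specific concordances, and they proposed two uses for it.

1. **Model comparison.** A model chosen by the older metrics may have a lower joint concordance than a competitor. How large can this loss be when both models report calibrated risks?
2. **Variable importance ranking.** Backward elimination with the index is intended to recognize risk factors that affect only one event type. Can any procedure based on the index guarantee this?

### B. Contributions

Throughout, the predicted event type is the one with the largest predicted risk, and ties between subjects receive half credit.

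We first bound the gap between accuracy and joint concordance for calibrated models, for any number of event types and any incidences. The bound is best possible when the total event probability is below an explicit threshold (Proposition 1). It gives the exact worst-case loss from selecting calibrated models by accuracy alone, in the limit of rare events (Proposition 2). With equally frequent types, this loss is $5/16$ for two types and less than $1/K$ for $K$ types.

We then consider the true models based on each subset of the covariates. We characterize their possible accuracies and joint concordances in the limit where each type is rare, with the number of types unrestricted (Proposition 3). The same construction gives a negative answer to the second question with only two event types (Proposition 4).

## II. The Joint Concordance Index and Limitations of Existing Results

### A. Definition

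A subject has covariates $X$, an event time $T$ and an event type $D\in\{1,\dots,K\}$. Fix a horizon $t$ and assume that $T$ has no atoms in $[0,t]$. Write
$$p_d=\Pr(T\le t,D=d)>0,\qquad P=\sum_d p_d,\qquad \pi_d=p_d/P .$$
The largest $p_d$ and $\pi_d$ are denoted by $p_{\max}$ and $\pi_{\max}$. We work with population quantities, so censoring plays no role.

A model assigns risks $M_1(X),\dots,M_K(X)\in[0,1]$. Its largest risk is $m=\max_d M_d$, and its predicted type $c$ is the smallest maximizing index.

Primes denote an independent second subject. To give ties half credit, attach an independent uniform variable $\xi$ to each subject. Define the events
$$H=\{T\le t,\ D=c\},\qquad O=\{(M'_c,\xi')>(m,\xi)\},$$
$$\mathcal C=\{T\le t\}\cap\{T<T'\text{ or }D\ne D'\},$$
where pairs are compared lexicographically. Thus $H$ is a correct prediction, $O$ says that the subject is outranked in its predicted type, and $\mathcal C$ says that the pair is comparable. We have
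$$Z:=\Pr(\mathcal C)=\sum_d\left(p_d-p_d^2/2\right).$$

The joint concordance, the accuracy and the accuracy on comparable pairs are
$$\mathcal{JC}=\Pr(H\setminus O\mid\mathcal C),\qquad \mathcal A=\Pr(H)/P,\qquad \mathcal A^*=\Pr(H\mid\mathcal C). \tag{1}$$
The last quantity is the factor called Accuracy* in the decomposition of the index in [1].

### B. Limitations of the existing results

Proposition 1 of [1] exhibits two random scoring models with the same accuracy and concordances, and with joint concordances $1/3$ and $3/8$. Neither model is calibrated, and the result gives no upper bound on the difference.

For arbitrary models, the gap between accuracy and joint concordance can approach one. Suppose that $X$ reveals the outcome. Give each subject who has an event by $t$ a tiny risk of the correct type only, and give every other subject a larger risk of every type. Then $\mathcal A^*=1$, while $\mathcal{JC}\le P^2/Z\to0$ as $P\to0$.

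We therefore call a model **calibrated** if
$$\Pr(H\mid c,m)=m\qquad\text{and}\qquad E[M_d]=p_d\ \text{ for all }d. \tag{2}$$
The first condition is the top-label calibration of Gupta and Ramdas [3], applied to the $K$ event types. The second is calibration in the mean; see [4] for calibration with competing risks. For any subset $S$ of the covariates, the **true submodel**
$$M_d=F_d(t\mid X_S):=\Pr(T\le t,D=d\mid X_S)$$
satisfies both conditions.

In related work, Blanche, Kattan and Gerds [5] show that the true $t$-year risk need not maximize concordance. Prati and Johari [6] place within-subject and between-subject ranking measures in a common framework. We know of no earlier bound on the joint concordance that uses calibration.

## III. Joint Concordance of Calibrated Models

### A. Naive bound

Put $L=E[m\,1_O]$. The event $O$ depends on the first subject only through $(c,m,\xi)$. For a calibrated model it follows that $\Pr(H\cap O)=L$, and hence
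$$Z\,(\mathcal A^*-\mathcal{JC})=\Pr(H\cap O\cap\mathcal C)\le L. \tag{3}$$

There is a similar relation with the ordinary accuracy. The event $H\setminus\mathcal C$ requires $T'\le t$ and $D'=D$, so its probability is at most $p_{\max}P\mathcal A$. Therefore
$$P\mathcal A-L-p_{\max}P\mathcal A\ \le\ Z\cdot\mathcal{JC}\ \le\ P\mathcal A-L .$$
Since $1\le P/Z\le1+p_{\max}$, we obtain
$$\bigl|\mathcal{JC}-(\mathcal A-L/P)\bigr|\le p_{\max}\,\mathcal A. \tag{4}$$

Markov's inequality gives $m\Pr(O\mid X,\xi)\le p_c$, so $L\le p_{\max}$. This bound treats each subject separately. It ignores the fact that all subjects share only $K$ rankings, and it is not sharp for any finite $K$.

### B. Definition of the sharp bound

Order the incidences as $p_1\le\dots\le p_K$, and set
$$\ell_0=0,\qquad \ell_k=\frac{p_k^2+\ell_{k-1}^2}{2p_k},\qquad \ell(p)=\ell_K. \tag{5}$$
By induction, $p_k/2\le\ell_k<p_k$. Also, $\ell(p)=P\,\ell(\pi)$.

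If $U$ is uniform on $[0,1]$, then $\ell_k=E\max(p_kU,\ell_{k-1})$. So $\ell(p)$ is the best expected reward for a player who sees independent uniform offers on $[0,p_K],\dots,[0,p_1]$ in turn and must accept one without recall. With equal ranges this is Moser's version of Cayley's problem [7]. In that case $\ell(p)=\mu_KP/K$, where
$$\mu_1=\tfrac12,\quad\mu_2=\tfrac58,\quad\mu_3=\tfrac{89}{128},\qquad \mu_{K+1}=\tfrac12(1+\mu_K^2).$$

To state when the bound is sharp, define
$$x_K=1,\qquad x_{k-1}=x_k\,\frac{\ell_{k-1}}{p_k},\qquad P_0(\pi)=\Bigl(\sum_{k=1}^K\frac{\pi_k}{x_k}\Bigr)^{-1}. \tag{6}$$
The points $0=x_0<x_1<\dots<x_K=1$ depend only on $\pi$. For two types, the condition $P<P_0(\pi)$ is equivalent to $p_{\max}<1/3$.

### C. Relationship with accuracy and interpretation

**Proposition 1. Joint concordance vs. accuracy.** *Every calibrated model satisfies*
$$0\le\mathcal A^*-\mathcal{JC}\le\frac{\ell(p)}{Z}.$$
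*If $P<P_0(\pi)$, then $\ell(p)/Z$ is the supremum of $\mathcal A^*-\mathcal{JC}$ over the true models of populations with incidences $p$.*

All proofs are given in the Appendix. The upper bound needs no model for the event times, such as proportional hazards.

The bound is also stable under miscalibration. For any model with positive mean risks, the proof gives $L\le\ell(E[M_1],\dots,E[M_K])$, and therefore
$$Z\,(\mathcal A^*-\mathcal{JC})\le\ell\bigl(E[M_1],\dots,E[M_K]\bigr)+E\bigl|\Pr(H\mid c,m)-m\bigr|.$$
The last term is the top-label calibration error of [3].

**Proposition 2. Model comparison.** *If $M$ and $\tilde M$ are calibrated for the same population and $\mathcal A(M)\ge\mathcal A(\tilde M)$, then*
$$\mathcal{JC}(\tilde M)-\mathcal{JC}(M)\le\ell(\pi)+2p_{\max}.$$
*Conversely, fix $\pi$ and $\delta>0$. For all sufficiently small $P$, some population with incidences $P\pi$ has two true submodels of equal accuracy whose joint concordances differ by at least $\ell(\pi)-\delta$.*

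Consider the smallest worst-case error with which a function of accuracy can approximate the index of a calibrated model. By (4) and Proposition 2, this error tends to $\ell(\pi)/2$ as $P\to0$ with $\pi$ fixed. The function $\mathcal A-\ell(\pi)/2$ achieves it.

Proposition 2 also limits the importance that the index can assign to a shared risk factor. Adding a covariate that multiplies all $K$ true risks by a common factor leaves accuracy unchanged. It therefore changes the index by less than $\pi_{\max}+2p_{\max}$, even if it predicts perfectly who will have an event.

### D. Variable importance ranking

Suppose there are $n$ covariates. Write $\mathcal A(S)$ and $\mathcal{JC}(S)$ for the metrics of the true submodel on $S\subseteq[n]$.

*1) Existing approaches.* Stepwise competing risks regression [1] repeatedly removes the covariate whose removal changes the index least. We study its ideal version, in which every fitted submodel is the true one.

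For the Bayes error, Cover and Van Campenhout [8] showed that monotonicity under inclusion is the only restriction on the ordering of subsets. The joint concordance need not be monotone. The next result identifies the restriction that takes the place of monotonicity.

*2) The possible values over all subsets.* Define the continuous nondecreasing function
$$\psi(x)=\begin{cases}\tfrac12,&x\le1,\\[2pt] x-1+\tfrac12e^{1-x},&x\ge1.\end{cases}$$

**Proposition 3. Joint concordance of all submodels.** *Let $\alpha$ and $\gamma$ be positive functions on the subsets of $[n]$. The following are equivalent.*

*(i) There is a sequence of populations, with any numbers of event types and with $p_{\max}\to0$, such that for every $S$,*
$$\mathcal A(S)/\pi_{\max}\to\alpha(S),\qquad \mathcal{JC}(S)/\pi_{\max}\to\gamma(S).$$

*(ii) The function $\alpha$ is nondecreasing under inclusion, $\alpha(\emptyset)=1$, $\gamma(\emptyset)=1/2$, and for every $S$,*
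$$\psi(\alpha(S))\le\gamma(S)\le\alpha(S).$$

*Consequently, $\gamma$ alone is such a limit if and only if $\gamma(\emptyset)=1/2$ and*
$$\gamma(S)\ge\psi(\gamma(R))\qquad\text{whenever }R\subseteq S. \tag{7}$$

The difference $x-\psi(x)$ increases to $1$. In this regime, adding covariates to a true submodel can therefore lower the index by nearly $\pi_{\max}$, and by no more.

*3) Failure to identify an event-specific risk factor.* The construction behind Proposition 3 also gives exact values with two event types.

**Proposition 4. A risk factor that the index does not reveal.** *Let $n\ge2$ and $\delta\in(0,1)$. Let $J$ be any function from the nonempty subsets of $[n]$ to the interval $(13/36,\,3/8)$. There is a population with finite-valued covariates and two event types, with $p_1=p_2=\eta\le\delta$, that has the following properties.*

1. *$\mathcal{JC}(S)=J(S)$ for every nonempty $S$.*
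2. *Up to factors in $[1-\delta,1+\delta]$, the true risk of type 2 is $\eta$ for everyone, and the true risk of type 1 is $3\eta/2$ or $0$ according to the value of $X_1$.*
3. *$\mathcal A(S)$ is within $\delta$ of $2/3$ if $1\in S$, and within $\delta$ of $1/2$ otherwise.*

Take $J\equiv0.37$. Relabeling the covariates then changes neither the incidences nor any value $\mathcal{JC}(S)$. Every deterministic ranking rule that uses only these inputs therefore ranks the risk factor last under some labeling. Every randomized rule gives it an expected rank of at least $(n+1)/2$ under some labeling. This covers forward selection, backward elimination and Shapley values of the index.

## IV. Examples

**Equally frequent event types.** Table I evaluates (5) and (6). The third column is the worst-case loss in Proposition 2 as $P\to0$. The last column is the total event probability below which Proposition 1 is proved sharp.

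*Table I. Constants for equal incidences (rounded).*

| $K$ | $\mu_K$ | $\ell(\pi)=\mu_K/K$ | $P_0$ |
|---|---|---|---|
| 2 | 0.6250 | 0.3125 | 0.667 |
| 3 | 0.6953 | 0.2318 | 0.517 |
| 5 | 0.7751 | 0.1550 | 0.368 |
| 12 | 0.8791 | 0.0733 | 0.193 |

**A population near the bound.** Let $X$ be uniform on $[0,1]$. Let the risk of type 1 be $0.4$ for $X\le1/2$ and zero otherwise, and let the risk of type 2 be $0.2$. Tilt the positive risks slightly so that they decrease in $X$, and let events occur at time $t(1-X)$. As the tilt vanishes, $\mathcal A^*\to55/72$ and $\mathcal{JC}\to30/72$. The gap $25/72$ equals $\mu_2/(2-P/2)$ with $P=0.4$.

**Backward elimination without tied scores.** In Proposition 4, take
$$J(S)=0.37+\frac{0.004}{n^2}\sum_{j\in S}j .$$
Removing covariate $j$ from a set of size at least two lowers the index by an amount proportional to $j$. Stepwise competing risks regression has a unique choice at each step, and it discards the risk factor $X_1$ first.

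## V. Conclusion

For calibrated models, the joint concordance falls short of accuracy on comparable pairs by at most a normalized Cayley–Moser value. The index can therefore differ substantially from accuracy only if some event type accounts for a substantial share of the events. The permitted gap is nevertheless large enough to conceal an event-specific risk factor when there are two event types.

These are worst-case results. The constructions use nearly tied risks, and those for variable ranking allow dependent covariates. We have not determined the sharp gap when $P\ge P_0(\pi)$, or the analogue of (7) for a fixed number of event types.

## Appendix

We use the upper quantile of a subject's largest risk,
$$u=\Pr\bigl((m',\xi')>(m,\xi)\mid m,\xi\bigr).$$
By the randomized probability integral transform, $u$ is uniform on $[0,1]$, and $m$ is almost surely a nonincreasing function of $u$. Since $m'\ge M'_c$, the event $O$ implies $u'<u$ almost surely. We write $E[Y;B]$ for $E[Y1_B]$.

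### Proof of Proposition 1

The lower bound follows from (1). For the upper bound, put $q_d=E[M_d]>0$. We prove that $L\le\ell(q)$ without using calibration. The claim then follows from (2) and (3).

**Step 1: one event type.** For each $d$, choose $w_d\in[0,1]$ and $v_d\ge0$ such that
$$v_d=\Pr(c=d,\ u>w_d),\qquad E[u;\ c=d,\ u\le w_d]=v_d^2/2. \tag{8}$$
Such a choice exists because
$$w\mapsto E[u;\ c=d,\ u\le w]-\tfrac12\Pr(c=d,\ u>w)^2$$
is continuous, nonpositive at $0$ and nonnegative at $1$. We claim that
$$L\le\sum_dq_dv_d. \tag{9}$$

Fix $d$ and a level $a>0$. Let
$$B=\{c=d,\ m>a\},\qquad W=\{M_d>a\}\supseteq B,\qquad y(x)=\Pr(B,\ u>x).$$
On $B\cap O$, the second subject has $M'_d>a$ and $u'<u$. Thus $\Pr(B\cap O)\le E[y(u);W]$. We show that
$$E[y(u);W]\le v_d\Pr(W). \tag{10}$$

This is immediate if $\Pr(B)\le v_d$. Otherwise, since $y$ is continuous and $y(w_d)\le v_d$, there is $w\le w_d$ with $y(w)=v_d$. The variable $y(u)-v_d$ is nonnegative when $u\le w$ and nonpositive when $u>w$. Since $W\supseteq B$,
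$$E[y(u)-v_d;\ W]\le E[y(u)-v_d;\ u\le w]+E[y(u)-v_d;\ B,\ u>w].$$
By (8), the first term is
$$\int_0^w\Pr(B,\ x<u\le w)\,dx=E[u;\ B,\ u\le w]\le v_d^2/2.$$
By symmetry between the two subjects, the second term is
$$\Pr(B,\ B',\ w<u<u')-v_d^2=-v_d^2/2.$$
This proves (10). Integrating over $a$ gives $E[m1_O;\ c=d]\le v_dq_d$, and (9) follows.

**Step 2: a constraint linking the types.** Relabel the types so that $w_1\le\dots\le w_K$. Define
$$s_0=0,\qquad s_k=v_k+\sqrt{v_k^2+s_{k-1}^2}.$$
We claim that $s_K\le1$.

Let $G=\{u\le w_c\}$, $z(x)=\Pr(G,\ u\le x)$ and $z_k=z(w_k)$. Since $u$ is uniform, for $x\in[0,1]$ we have
$$x=z(x)+\sum_j\Pr(c=j,\ w_j<u\le x)\le z(x)+\sum_jv_j1\{w_j<x\}.$$
Substitute $x=u$ and integrate over $G\cap\{u\le w_k\}$. By symmetry, the integral of $z(u)$ over this event is $z_k^2/2$. Together with (8), this gives
$$\sum_{j\le k}\frac{v_j^2}{2}\le E[u;\ G,\ u\le w_k]\le\frac{z_k^2}{2}+\sum_{j<k}v_j(z_k-z_j). \tag{11}$$

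Now put $\bar z_k=s_k-(v_1+\dots+v_k)$. These numbers satisfy
$$\sum_{j\le k}\frac{v_j^2}{2}=\frac{\bar z_k^2}{2}+\sum_{j<k}v_j(\bar z_k-\bar z_j), \tag{12}$$
because from $k-1$ to $k$ the right side increases by $\bigl((s_k-v_k)^2-s_{k-1}^2\bigr)/2=v_k^2/2$.

Suppose that $z_j\ge\bar z_j$ for all $j<k$ but $z_k<\bar z_k$. Since $z_k\ge0$, the right side of (11) is then strictly smaller than the right side of (12), a contradiction. By induction, $z_K\ge\bar z_K$. Hence
$$1=\Pr(G)+\sum_jv_j\ge\bar z_K+\sum_jv_j=s_K.$$

**Step 3: optimal stopping.** For $b>0$ and $\lambda\ge0$, let $\Gamma_b(\lambda)=E\max(bU,\lambda)$. This equals $(b^2+\lambda^2)/(2b)$ if $\lambda\le b$, and equals $\lambda$ otherwise. With the labeling of Step 2, put $\lambda_0=0$ and $\lambda_k=\Gamma_{q_k}(\lambda_{k-1})$. We show by induction that
$$\sum_{j\le k}q_jv_j\le\lambda_ks_k.$$
If $s_k=0$, both sides vanish. Otherwise put $\rho=s_{k-1}/s_k\in[0,1]$. Then $v_k=s_k(1-\rho^2)/2$, and
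$$\lambda_{k-1}s_{k-1}+q_kv_k=s_k\Bigl(\int_0^\rho\lambda_{k-1}\,dx+\int_\rho^1q_kx\,dx\Bigr)\le s_k\lambda_k. \tag{13}$$
This completes the induction. By (9) and Step 2, $L\le\lambda_K$.

It remains to show that $\lambda_K$ is largest when the $q_k$ are in increasing order. Optimal orders of observation were studied by Hill and Hordijk [9]; we verify the case needed here directly. The maps $\Gamma_b$ are nondecreasing. By adjacent exchanges and scaling, it suffices to prove
$$\Gamma_1(\Gamma_b(\lambda))\ge\Gamma_b(\Gamma_1(\lambda))\qquad(0<b\le1).$$
If $\Gamma_1(\lambda)\ge b$, the right side equals $\Gamma_1(\lambda)$, and the inequality follows from $\Gamma_b(\lambda)\ge\lambda$. Otherwise $\lambda<b$ and $b-\lambda^2>1-b$. Expanding both sides then gives
$$8b^2\bigl[\Gamma_1(\Gamma_b(\lambda))-\Gamma_b(\Gamma_1(\lambda))\bigr]=(1-b)\bigl[(b-\lambda^2)^2-b(1-b)^2\bigr]\ge0.$$
Thus $L\le\ell(q)$.

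**Step 4: sharpness.** Order the types as in (5) and take $x_k$ from (6). Let $X$ be uniform on $[0,1]$, and set
$$F_k(t\mid X)=\frac{p_k}{x_k}\Bigl(1+\varepsilon\Bigl(\frac12-\frac X{x_k}\Bigr)\Bigr)1\{X\le x_k\}. \tag{14}$$
These risks have means $p_k$. Since $P<P_0(\pi)$, their sum is at most one for small $\varepsilon>0$. Subjects with an event by $t$ have $T=t(1-X)$, and the others have $T>t$.

The levels $p_k/x_k$ strictly decrease in $k$, because
$$\frac{p_{k-1}/x_{k-1}}{p_k/x_k}=\frac{p_{k-1}}{\ell_{k-1}}>1\qquad(k\ge2).$$
For small $\varepsilon$, the true model therefore predicts type $k$ on $(x_{k-1},x_k]$. Up to a null set, $O=\{X'<X\}$. On $H\cap O$ we have $T<T'$, so equality holds in (3). As $\varepsilon\to0$,
$$L\to\sum_kp_k\,\frac{x_k^2-x_{k-1}^2}{2x_k}.$$
By (5) and (6), the $k$th summand equals $\ell_kx_k-\ell_{k-1}x_{k-1}$. The sum is therefore $\ell(p)$. ∎

### Proof of Proposition 2

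We have shown that $0\le L/P\le\ell(\pi)$ for every calibrated model. The upper bound follows by applying (4) to both models.

For the converse, use the population (14). There $L/P$ does not depend on $P$, so we can fix $\varepsilon$ with $L/P\ge\ell(\pi)-\delta/2$. Add a perfect marker $Y=1\{T\le t\}$ as a second covariate. Let $M$ be the true submodel on $X$. The true model on $(X,Y)$ is
$$\tilde M_d=\frac{Y\,M_d}{\sum_kM_k}.$$
The two models predict the same type when $Y=1$, so their accuracies are equal.

Under $\tilde M$, a subject with positive risk can be outranked only if $Y'=1$. Hence $\tilde L\le P^2$, and (4) gives
$$\mathcal{JC}(\tilde M)-\mathcal{JC}(M)\ge\ell(\pi)-\delta/2-P-2p_{\max}.$$
This is at least $\ell(\pi)-\delta$ for small $P$. ∎

### Two lemmas for Propositions 3 and 4

**Lemma 1.** *For a calibrated model, put $\alpha=\mathcal A/\pi_{\max}=E[m]/p_{\max}\ge1$. Then*
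$$L/p_{\max}\le1-\tfrac12e^{1-\alpha}=\alpha-\psi(\alpha).$$

*Proof.* Write $m=p_{\max}f(u)$, where $f$ is nonincreasing and $\int_0^1f=\alpha$. The probability $r=\Pr(O\mid X,\xi)$ satisfies $r\le u$, and Markov's inequality gives $mr\le p_{\max}$. So
$$L/p_{\max}\le\int_0^1\min\{1,xf(x)\}\,dx.$$
Let $\tau=e^{1-\alpha}$. Since $f$ is nonincreasing, $\int_0^\tau xf(x)\,dx\le(\tau/2)\int_0^\tau f(x)\,dx$. For $x\ge\tau$, bound the minimum by a convex combination:
$$\min\{1,xf(x)\}\le\Bigl(1-\frac\tau{2x}\Bigr)+\frac\tau{2x}\,xf(x).$$
Adding the two parts gives
$$L/p_{\max}\le\frac{\tau\alpha}2+1-\tau-\frac\tau2\log\frac1\tau=1-\frac\tau2.\qquad∎$$

The second lemma lets us break ties separately in every submodel. It uses the following data, which we call a *design*.

- A finite-valued variable $N$ and base risks $g_d(N)\ge0$, with $E[g_d(N)]=1$ for every $d$ and $g_d\equiv1$ for at least one $d$.
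- Functions $N_S$ of $N$, for $S\subseteq[n]$, such that $N_\emptyset$ is constant and $N_R$ is a function of $N_S$ whenever $R\subseteq S$. Put $g_d^S=E[g_d(N)\mid N_S]$.
- For each nonempty $S$, a finite set of labels $\beta$ and real numbers $\varphi_d^S(N_S,\beta)$.

The *ideal score* of the state $(N_S,\beta)$ for type $d$ is the pair $(g_d^S,\varphi_d^S)$, ordered lexicographically. We require the following for every nonempty $S$.

> (∗) Each state has a unique type with the highest ideal score, called its best type. If a state has best type $d$, then every state with the same ideal score for $d$ also has best type $d$.

Let $\beta$ have law $\omega$, independently of $N$. For a given state, let $\bar r$ be the probability that an independent state has a higher ideal score in the given state's best type, with ties counted as one half. Define
$$\bar\alpha(S)=E\bigl[\max_dg_d^S\bigr],\qquad\bar\gamma(S,\omega)=E\bigl[(1-\bar r)\max_dg_d^S\bigr].$$

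**Lemma 2.** *Consider a design satisfying (∗). Suppose that for each nonempty $S$ there are label laws $\omega_S^0$ and $\omega_S^1$ with*
$$\bar\gamma(S,\omega_S^0)<\gamma(S)<\bar\gamma(S,\omega_S^1).$$
*Then for every $\delta\in(0,1)$ there is a population with finite-valued covariates and equal incidences $\eta\le\delta$ such that $K\cdot\mathcal{JC}(S)=\gamma(S)$ for all nonempty $S$. Moreover, for all $S$ and $d$,*
$$|K\cdot\mathcal A(S)-\bar\alpha(S)|\le\delta,\qquad |F_d(t\mid X_S)-\eta g_d^S|\le\delta\,\eta g_d^S,$$
*and $N_S$ is a function of $X_S$.*

*Proof.* We choose small positive parameters $\theta$, $\varepsilon$ and $\eta$, in that order. For now, fix arbitrary label laws $\omega_R$.

*The outcomes.* Draw $N$, and for every nonempty $R$ draw a label $\beta_R\sim\omega_R$ and a variable $\zeta_R$, all independently. Here $\zeta_R=1$ with probability $1-\theta$, and $\zeta_R=-(1-\theta)/\theta$ otherwise. Thus $E[\zeta_R]=0$. Given these variables, an event of type $d$ occurs by time $t$ with probability
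$$\eta\,g_d(N)\Bigl(1+\sum_{R\ne\emptyset}\varepsilon^{\,n+1-|R|}\,\zeta_R\,\varphi_d^R(N_R,\beta_R)\Bigr).$$
These are valid probabilities for small $\varepsilon$ and $\eta$. The time of such an event is uniform on $(0,t)$, and the remaining subjects have $T>t$.

*The covariates.* We use standard additive secret sharing, as in [10]. Encode $\sigma_R=(N_R,\beta_R,\zeta_R)$ as an element of a finite cyclic group. Using fresh randomness, split it into $|R|$ shares, uniformly distributed subject to having sum $\sigma_R$. Give one share to each $j\in R$, and let $X_j$ be the list of shares given to $j$.

A proper subset of the shares of $\sigma_R$ is uniform, whatever the value of $\sigma_R$. Conditioning the outcome on $X_S$ is therefore the same as conditioning on $(\sigma_R)_{\emptyset\ne R\subseteq S}$. The terms with $R\not\subseteq S$ vanish, because $\zeta_R$ is independent and centered. Hence
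$$F_d(t\mid X_S)=\eta\,g_d^S\Bigl(1+\sum_{\emptyset\ne R\subseteq S}\varepsilon^{\,n+1-|R|}\,\zeta_R\,\varphi_d^R(N_R,\beta_R)\Bigr). \tag{15}$$
In particular, $p_d=\eta$. For small $\varepsilon$, the claims about the risks and about $K\cdot\mathcal A(S)=E[m]/\eta$ follow.

*The index.* Fix a nonempty $S$. In the sum in (15), the term $R=S$ has the lowest power of $\varepsilon$, and only finitely many values occur. For small $\varepsilon$, the risks of subjects with $\zeta_S=1$ therefore respect every strict inequality between ideal scores, unless both base risks are zero. A best type has base risk at least one. So these subjects are assigned their best types, and a pair of them is ordered as prescribed whenever their ideal scores in the first subject's best type differ.

For the remaining pairs of such subjects, fix the first subject's best type and the common ideal score. By (∗), the resulting event is symmetric in the two subjects. Conditional on it, $O$ has probability $1/2$.

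The variable $\zeta_S$ is independent of the state. Pairs with $\zeta_S\ne1$ or $\zeta_S'\ne1$ have probability at most $2\theta$. Also, $m/\eta\to\max_dg_d^S$ uniformly as $\varepsilon\to0$. Consequently, choosing $\theta$ and then $\varepsilon$ small makes $(E[m]-L)/\eta$ arbitrarily close to $\bar\gamma(S,\omega_S)$, uniformly in all the label laws. By (4),
$$\Bigl|K\cdot\mathcal{JC}(S)-\frac{E[m]-L}{\eta}\Bigr|\le E[m]=O(\eta).$$
So the same approximation holds for $K\cdot\mathcal{JC}(S)$ when $\eta$ is small.

*Exact values.* Take $\omega_S=(1-s_S)\omega_S^0+s_S\omega_S^1$, with $s_S\in[0,1]$. Neither the functions (15) nor $Z$ depends on $s=(s_S)$, and the probabilities of the labels are polynomials in $s$. Thus
$$f_S(s)=K\cdot\mathcal{JC}(S)-\gamma(S)$$
is continuous. When the approximation error is small enough, $f_S<0$ on the face $s_S=0$ and $f_S>0$ on the face $s_S=1$. The Poincaré–Miranda theorem [11] states that a continuous map on a cube with these sign conditions has a zero. Such a zero gives the required population. ∎

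### Proof of Proposition 3

**(i) implies (ii).** By Jensen's inequality, $\mathcal A(S)=E[\max_dF_d(t\mid X_S)]/P$ is nondecreasing in $S$. Put $\alpha_S=\mathcal A(S)/\pi_{\max}$, and let $L_S$ be the value of $L$ for this submodel. Dividing (4) by $\pi_{\max}$ gives
$$\Bigl|\frac{\mathcal{JC}(S)}{\pi_{\max}}-\alpha_S+\frac{L_S}{p_{\max}}\Bigr|\le p_{\max}\,\alpha_S. \tag{16}$$
Lemma 1 and $L_S\ge0$ yield the two inequalities in the limit. For the empty set, $\alpha_\emptyset=1$ and $L_\emptyset=p_{\max}/2$.

**(ii) implies (i).** By approximation and a diagonal argument, we may assume that $\psi(\alpha(S))<\gamma(S)<\alpha(S)$ for every nonempty $S$. The empty set is covered by (16).

Fix $\delta>0$. Choose a grid $0<\tau_1<\dots<\tau_h=1$ that contains every number $e^{1-\alpha(S)}$ and satisfies $\tau_k\le(1+\delta)\tau_{k-1}$ for $k\ge2$. Define $k_S$ by $\tau_{k_S}=e^{1-\alpha(S)}$. Let $N$ take values in $[h]$ with $\Pr(N\le k)=\tau_k$, and put
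$$N_S=\max(N,k_S).$$
Then $N_\emptyset=h$. Since $\alpha$ is nondecreasing, $N_R$ is a function of $N_S$ for $R\subseteq S$.

Let $Q$ be a large integer. The event types are the pairs $(k,b)\in[h]\times[Q]$, and the labels are $\beta\in[Q]$. Set
$$g_{k,b}(N)=\frac{1\{N\le k\}}{\tau_k},\qquad\varphi_{k,b}^S(N_S,\beta)=\frac{1\{k\ge N_S,\ b=\beta\}}{N_S}.$$
Each $g_{k,b}$ has mean one, and $g_{h,b}\equiv1$. On the event $N_S=j$,
$$g_{k,b}^S=\begin{cases}1\{k\ge j\}/\tau_k,&j>k_S,\\ 1/\tau_{\max(k,j)},&j=k_S.\end{cases}$$

The unique best type of the state $(j,\beta)$ is thus $(j,\beta)$, with ideal score $(1/\tau_j,\,1/j)$. For this type, another state $(j',\beta')$ has ideal score $(1/\tau_j,\,1\{\beta'=\beta\}/j')$ if $j'\le j$, and $(0,0)$ otherwise. It ranks higher exactly when $\beta'=\beta$ and $j'<j$. It ties only when the two states coincide, so (∗) holds.

It follows that
$$\bar\alpha(S)=1+\sum_{j>k_S}\frac{\tau_j-\tau_{j-1}}{\tau_j}$$
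and
$$\bar\gamma(S,\omega)=\bar\alpha(S)-\Bigl(\sum_b\omega(b)^2\Bigr)\Bigl[\frac{\tau_{k_S}}2+\sum_{j>k_S}\frac{\tau_j^2-\tau_{j-1}^2}{2\tau_j}\Bigr].$$
As $\delta\to0$, $\bar\alpha(S)$ tends to $1+\log(1/\tau_{k_S})=\alpha(S)$. The square bracket tends to $1-\tau_{k_S}/2=\alpha(S)-\psi(\alpha(S))$.

A point mass $\omega_S^0$ therefore gives $\bar\gamma\to\psi(\alpha(S))$. The uniform law $\omega_S^1$ gives $\bar\gamma\to\alpha(S)$ if also $Q\to\infty$. Lemma 2 applies for all small $\delta$ and large $Q$. Its populations have $\pi_{\max}=1/K$ and $p_{\max}\le\delta$, which proves (i).

**The condition on $\gamma$ alone.** Suppose that $\gamma$ is such a limit. By (16) and $L_S\le p_{\max}$, the numbers $\alpha_S$ are bounded along the sequence. A subsequence therefore satisfies (i) for some $\alpha$. Hence $\gamma(\emptyset)=1/2$, and for $R\subseteq S$,
$$\gamma(S)\ge\psi(\alpha(S))\ge\psi(\alpha(R))\ge\psi(\gamma(R)).$$
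Conversely, if $\gamma(\emptyset)=1/2$ and (7) holds, then (ii) is satisfied by
$$\alpha(S)=\max\Bigl\{1,\ \max_{R\subseteq S}\gamma(R)\Bigr\}.\qquad∎$$

### Proof of Proposition 4

Let $N=1$ with probability $2/3$, and let $N=2$ otherwise. Take
$$g_1(N)=\tfrac32\,1\{N=1\},\qquad g_2\equiv1.$$
Put $N_S=N$ if $1\in S$, and let $N_S$ be constant otherwise. Then $\bar\alpha(S)=4/3$ if $1\in S$, and $\bar\alpha(S)=1$ otherwise.

For nonempty $S$ with $1\notin S$, use labels $\beta\in\{1,2\}$ and set $\varphi_d^S=1\{d=\beta\}$. The best type is $\beta$, and (∗) holds. We have
$$\bar\gamma(S,\omega)=1-\tfrac12\bigl(\omega(1)^2+\omega(2)^2\bigr),$$
which ranges over $[1/2,\,3/4]$. The upper end uses the same mechanism as the model with index $3/8$ in [1].

For $1\in S$, use labels $\beta\in\{-1,1\}$ and set $\varphi_1^S=0$ and $\varphi_2^S=\beta\,1\{N=1\}$. The best type is $N$. Ties in that type occur exactly between states with the same $N$, so (∗) holds. We have
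$$\bar\gamma(S,\omega)=\frac23\cdot\frac32\Bigl(1-\frac13\Bigr)+\frac13\Bigl(1-\frac16-\frac23\,\omega(1)\Bigr)=\frac{17}{18}-\frac29\,\omega(1),$$
which ranges over $[13/18,\,17/18]$.

The number $\gamma(S)=2J(S)$ lies in $(13/18,\,3/4)$, which is in the interior of both ranges. Lemma 2 with $K=2$ gives all three claims. ∎

## References

[1] Ahuja, K., & van der Schaar, M. (2018). Joint concordance index. arXiv:1810.11207.

[2] Wolbers, M., Blanche, P., Koller, M. T., Witteman, J. C., & Gerds, T. A. (2014). Concordance for prognostic models with competing risks. Biostatistics, 15(3), 526–539.

[3] Gupta, C., & Ramdas, A. (2021). Top-label calibration and multiclass-to-binary reductions. arXiv:2107.08353.

[4] Alberge, J., Haugomat, T., Varoquaux, G., & Abécassis, J. (2026). On the calibration of survival models with competing risks. arXiv:2602.00194.

[5] Blanche, P., Kattan, M. W., & Gerds, T. A. (2019). The c-index is not proper for the evaluation of t-year predicted risks. Biostatistics, 20(2), 347–357.

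[6] Prati, R. C., & Johari, F. (2026). Discrimination, calibration, and ranking: A unified matrix framework. arXiv:2611.02215.

[7] Moser, L. (1956). On a problem of Cayley. Scripta Mathematica, 22, 289–292.

[8] Cover, T. M., & Van Campenhout, J. M. (1977). On the possible orderings in the measurement selection problem. IEEE Transactions on Systems, Man, and Cybernetics, 7(9), 657–661.

[9] Hill, T. P., & Hordijk, A. (1985). Selection of order of observation in optimal stopping problems. Journal of Applied Probability, 22(1), 177–184.

[10] Benaloh, J., & Leichter, J. (1990). Generalized secret sharing and monotone functions. Advances in Cryptology – CRYPTO '88, 27–35.

[11] Kulpa, W. (1997). The Poincaré–Miranda theorem. The American Mathematical Monthly, 104(6), 545–550.
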